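\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{xspace}
\usepackage{microtype}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\Sup}{Sup}
\newcommand{\PSPACE}{\textsc{PSpace}\xspace}

\begin{document}

\title{Two Agents Suffice: Deciding Exactness of Relabeling\\ in Multi-Agent Discrete-Event Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A group of isomorphic agents can be supervised through a relabeling that forgets which agent executes an event. We call the relabeling \emph{exact} if, in every template-level environment and for every template-level specification, the supervisor computed for the relabeled plant yields the maximally permissive nonblocking closed loop under partial observation; controllable events are assumed observable. We show that the relabeling is exact for every number of agents if and only if it is exact for two, and that this is the case if and only if two agents satisfy relabeling observation consistency (ROC) and the observer property. The template is arbitrary and may contain events shared by all agents. The problem is \textsc{PSpace}-complete for nondeterministic templates. For ROC alone, no fixed number of agents suffices. For agents without shared events, we prove three further results. If every event labels one transition, exactness is a linear-time graph condition. For a linear constraint that no uncontrollable cycle increases and that is open to controllable external input and output, two agents decide whether identities can be dropped, and whether finite-state local reports can replace them is equivalent to determinizability of max-plus automata. For stochastic agents, the probabilistic form of ROC is also decided by two agents, in polynomial time.
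\end{abstract}

\begin{IEEEkeywords}
Discrete-event systems, Multi-agent systems, Supervisory control, Partial observation, Maximal permissiveness, Cutoffs
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}
Many discrete-event systems consist of groups of isomorphic agents, such as the machines of a production cell or the vehicles of a fleet, and the size of a group is not known when the control logic is designed. A \emph{relabeling} exploits this structure by mapping the events of all agents of a group onto the events of one template~\cite{JGXW20,LCL19,LKL22}. A supervisor is computed on the template level and applied to all agents alike. The basic question about this method is whether the supervisor loses anything by not knowing the identities of the agents. To be useful, the answer has to be read off the template, once for all group sizes.

Under partial observation, Liu \emph{et al.}~\cite{LKL22} gave a sufficient condition for maximal permissiveness, whose main part is \emph{relabeling observation consistency} (ROC). They consider prefix-closed specifications and treat observability apart from controllability and blocking. They also asserted that ROC is automatic for agents without shared events. Masopust~\cite{M26} refuted the assertion, showed that ROC of a given plant is \PSPACE-complete, and reduced its verification to the individual groups. Inside a group, his decomposition does not apply. The test runs on the product of all agents and has to be repeated for every group size.

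\subsubsection*{Contributions}
We answer the question for all group sizes at once, with controllability and blocking taken into account. We assume that controllable events are observable. A relabeling is \emph{exact} if the supervisor computed for the relabeled plant coincides with the monolithic one in every template-level environment and for every template-level specification. Exactness is equivalent to ROC together with the observer property (Theorem~\ref{thm:char}). Our main result is that \emph{a template is exact for every number of agents if and only if it is exact for two} (Theorem~\ref{thm:main}). It holds for every template, including templates with events shared by all agents. It makes the problem decidable, and \PSPACE-complete for nondeterministic templates (Theorem~\ref{thm:complete}). The observer property is essential: ROC alone may first fail at any prescribed group size $m\ge2$ (Example~\ref{ex:nocutoff}).

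The remaining results concern agents without shared events. If every event labels one transition of a deterministic template, we characterize both exactness and ROC for all group sizes by a graph condition (Theorem~\ref{thm:struct}). For this class, it replaces the refuted assertion by a necessary and sufficient one.

A template that is not exact may still lose nothing for the specification at hand. We consider a linear constraint that no uncontrollable cycle increases and that is open to controllable external input and output. Two agents again decide whether anything is lost, and if nothing is, one counter implements the optimal supervisor for every group size (Theorem~\ref{thm:linear}). This applies to the small factory of~\cite{LKL22}, which violates ROC. If something is lost, it is decidable whether finite-state reports from the agents recover it (Theorem~\ref{thm:report}).

Finally, for stochastic agents, ROC has a natural counterpart in conditional independence. It is decided by two agents in polynomial time, without the observer property (Theorem~\ref{thm:weighted}).

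\subsubsection*{Related conditions}
The observer property is due to Wong and Wonham~\cite{WW96} and was adapted to relabelings by Jiao \emph{et al.}~\cite{JGXW20}, who treat buffers under complete observation. The sufficiency part of Theorem~\ref{thm:char} follows the pattern of hierarchical control~\cite{KM23}, where the counterpart of ROC is undecidable~\cite{MOC}. Quantification over all environments is borrowed from conflict equivalence~\cite{MSR06}. Reductions to few processes are known as cutoffs~\cite{EK00}, and a two-agent test appears in~\cite{LKL22} for a sufficient condition for safety. Our exchange argument resembles the connection of a fiber by small moves in algebraic statistics~\cite{DS98}. The worst-case evaluation of linear constraints and their enforcement by counters go back to~\cite{GDS92,LW94}.

\section{Preliminaries}\label{sec:prelim}
We use the standard notions of supervisory control~\cite{CL08}. We write $s\le s'$ if $s$ is a prefix of $s'$, $\overline L$ for the prefix closure of $L$, $s|_A$ for the projection of $s$ onto an alphabet $A$, and $\|$ for the synchronous product. Unless stated otherwise, all states of a nondeterministic (NFA) or deterministic (DFA) automaton are reachable and final.

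A \emph{plant} is a nonempty prefix-closed language $L\subseteq\Sigma^*$ with controllable and observable events $\Sigma_c\subseteq\Sigma_o\subseteq\Sigma$. A \emph{relabeling} is a surjection $R\colon\Sigma\to T$, extended to a morphism, such that $\Sigma_o=R^{-1}(T_o)$ and $\Sigma_c=R^{-1}(T_c)$ for some $T_c\subseteq T_o\subseteq T$. It \emph{merges} $a\ne b$ if $R(a)=R(b)$. On both levels, $P$ denotes the projection onto the observable events, so that $P\circ R=R\circ P$.

Following~\cite{M26}, a pair $(t,x)\in R(L)\times P(L)$ is \emph{compatible} if $P(t)=R(x)$. It is \emph{realized} if $R(s)=t$ and $P(s)=x$ for some $s\in L$.

\begin{definition}\label{def:roc}
With respect to $L$, the relabeling $R$ is \emph{ROC} if every compatible pair is realized. It is an \emph{observer} if for all $s\in L$ and $t\in R(L)$ with $R(s)\le t$ there is $s'\in L$ with $s\le s'$ and $R(s')=t$.
\end{definition}

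A \emph{template} is an NFA $H$ over $T$ together with a set $T_s\subseteq T$ of \emph{shared} events. We denote its state set by $Q$ and its language by $K$. Agent $i$ has the alphabet $\Sigma_i=\{a_i : a\in T\setminus T_s\}\cup T_s$. The copy of $w\in T^*$ over $\Sigma_i$ is denoted by $w_i$, and $K_i=\{w_i : w\in K\}$. The \emph{group of size $n$} is
\[
  L_n=K_1\,\|\cdots\|\,K_n\,,
\]
and $R$ removes the indices.

A \emph{supervisor} for a plant $N$ is a prefix-closed, possibly empty set $S\subseteq P(N)$ such that $x\in S$ and $xa\in P(N)$ imply $xa\in S$ for every uncontrollable $a$. Its \emph{closed loop} is $N_S=N\cap P^{-1}(S)$. It \emph{enforces} a language $E$ if
\[
  N_S\subseteq\overline{N_S\cap E}\,.
\]
This is the usual safety and nonblocking requirement; for prefix-closed $E$, it reads $N_S\subseteq E$. The supervisors enforcing $E$ are closed under union, and $\Sup(N,E)$ denotes the largest one. Its closed loop is the closure of the supremal sublanguage of $N\cap E$ whose closure is controllable and normal. Marking is thus left to the specification. Marked states of the agents can be modeled by a shared event that is self-looped at these states.

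\section{Exact Relabelings}\label{sec:exact}
A group operates together with buffers, conveyors, and other equipment that treat all its agents alike. An \emph{environment} is a plant $C$ over $T\cup\Delta$, where $\Delta$ is a possibly empty finite set of fresh events. We extend $R$ by the identity on $\Delta$ and put
\[
  L[C]=\{s\in(\Sigma\cup\Delta)^* : s|_\Sigma\in L,\ R(s)\in C\}\,.
\]

\begin{definition}\label{def:exact}
The relabeling $R$ is \emph{exact} with respect to $L$ if, for every environment $C$ and every $E\subseteq(T\cup\Delta)^*$, the plant $N=L[C]$ satisfies
\begin{equation}\label{eq:exact}
  \Sup(N,R^{-1}(E))=P(N)\cap R^{-1}\bigl(\Sup(R(N),E)\bigr).
\end{equation}
It is \emph{safety-exact} if~\eqref{eq:exact} holds for every environment, every prefix-closed $E$, and every choice of $T_c\subseteq T_o$.
\end{definition}

The left-hand side of~\eqref{eq:exact} is the monolithic supervisor, which sees and disables the events of individual agents. The right-hand side is the template-level supervisor applied to the plant.

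Both notions are governed by one condition. For $O\subseteq T$, let $\pi_O$ denote the projection onto $O$ on the template level and onto $R^{-1}(O)$ on the plant level.

\begin{definition}\label{def:cons}
The relabeling $R$ is \emph{$O$-consistent} with respect to $L$ if for all $s\in L$ and $t\in R(L)$ with $\pi_O(R(s))\le\pi_O(t)$ there is $s'\in L$ with $R(s')=t$ and $\pi_O(s)\le\pi_O(s')$.
\end{definition}

For $O=T_o$, the condition differs from ROC in that $t$ may reach beyond what has been observed so far.

\begin{lemma}\label{lem:basic}
$T$-consistency is the observer property. Moreover, $T_o$-consistency implies ROC, and an observer that is ROC is $T_o$-consistent.
\end{lemma}
\begin{proof}
The first claim is immediate. For the second, let $(t,P(s))$ be compatible with $s\in L$. The string $s'$ of Definition~\ref{def:cons} satisfies $P(s)\le P(s')$, and both sides have length $|P(t)|$; hence $s'$ realizes the pair. For the third, let $P(R(s))\le P(t)$, and choose $t'\le t$ with $P(t')=P(R(s))$. By ROC, some string realizes $(t',P(s))$, and the observer property extends it to a string with image $t$.
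\end{proof}

\begin{lemma}\label{lem:env}
If $R$ is $O$-consistent with respect to $L$, then it is $(O\cup\Delta')$-consistent with respect to $L[C]$ for every environment $C$ and every $\Delta'\subseteq\Delta$.
\end{lemma}
\begin{proof}
Put $O'=O\cup\Delta'$, and let $s\in L[C]$ and $t\in R(L[C])$ satisfy $\pi_{O'}(R(s))\le\pi_{O'}(t)$. Applied to $s|_\Sigma$ and $t|_T$, the hypothesis gives $z\in L$ with $R(z)=t|_T$ and $\pi_O(s|_\Sigma)\le\pi_O(z)$. Replace the $T$-letters of $t$, in order, by the letters of $z$. The resulting string $s'$ has $R(s')=t\in C$ and $s'|_\Sigma=z$, and hence $s'\in L[C]$.

Let $y$ be the prefix of $\pi_{O'}(s')$ of the same length as $\pi_{O'}(s)$. The strings $y$ and $\pi_{O'}(s)$ have the same $R$-image, and therefore the same $\Delta$-letters at the same positions. In both, the remaining letters form a prefix of $\pi_O(z)$. Hence $y=\pi_{O'}(s)$.
\end{proof}

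\begin{theorem}\label{thm:char}
With respect to any plant $L$, a relabeling $R$ is
\begin{enumerate}
\item exact if and only if it is ROC and an observer;
\item safety-exact if and only if it is $T_o$-consistent.
\end{enumerate}
In particular, exactness does not depend on $T_c$.
\end{theorem}
\begin{proof}
\emph{Sufficiency.} Let $N=L[C]$, $S=\Sup(N,R^{-1}(E))$, and $\hat S=\Sup(R(N),E)$. By Lemmata~\ref{lem:basic} and~\ref{lem:env}, in both parts $R$ is consistent with respect to $N$ for the set of all observable events, and hence ROC. In part~1, it is also an observer with respect to $N$.

We show that $R(S)$ is a supervisor for $R(N)$ enforcing $E$. It is prefix-closed. Let $x\in S$, and let $t\in R(N)$ satisfy $P(t)=R(x)a$ with $a$ uncontrollable. Consistency gives a string of $N$ with observation $xa'$, where $R(a')=a$. Then $xa'\in S$, and hence $R(x)a\in R(S)$. Next, let $t\in R(N)$ satisfy $P(t)=R(x)$ with $x\in S$. By ROC, some $s\in N_S$ realizes $(t,x)$. It has an extension in $N_S\cap R^{-1}(E)$, whose image extends $t$ and belongs to $R(N)_{R(S)}\cap E$. Thus $R(S)\subseteq\hat S$, which is the inclusion ``$\subseteq$'' of~\eqref{eq:exact}.

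For the opposite inclusion, $S'=P(N)\cap R^{-1}(\hat S)$ is a supervisor for $N$, because $R$ preserves controllability. If $s\in N_{S'}$, then $R(s)\in R(N)_{\hat S}$, and hence $R(s)\le t$ for some $t\in R(N)_{\hat S}\cap E$. If $E$ is prefix-closed, then $s\in R^{-1}(E)$. If $R$ is an observer, then $s$ extends to a string of $N$ with image $t$, which lies in $N_{S'}\cap R^{-1}(E)$. In both cases $S'$ enforces $R^{-1}(E)$, and $S'\subseteq S$.

\emph{Necessity in part 1.} Let $s\in L$ and $t\in R(L)$ with $R(s)\le t$. Take $\Delta=\emptyset$, $C=\overline{\{t\}}$, and $E=\{t\}$. Then $R(N)=C$ and $\Sup(R(N),E)=P(C)$. By~\eqref{eq:exact}, $P(N)$ enforces $R^{-1}(E)$. Since $s\in N$, it extends to a string of $L$ with image $t$. Hence $R$ is an observer.

Suppose that a compatible pair $(t,x)$ is not realized. Take $\Delta=\{d\}$ with $d$ controllable, $C=T^*\cup T^*d$, and $E=C\setminus\{td\}$. The supervisor $P(L)\cup\{xd\}$ enforces $R^{-1}(E)$. By~\eqref{eq:exact}, $R(x)d\in\Sup(R(N),E)$. Then $td$ belongs to the template-level closed loop and has no extension in $E$, a contradiction.

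\emph{Necessity in part 2.} Suppose that $s$ and $t$ violate $T_o$-consistency. Put $x=P(s)$, and write $t=t't''$ with $P(t')=R(x)$. Take $T_c=\emptyset$, $\Delta=\{d\}$ with $d$ controllable, $C=T^*\cup T^*dT^*$, and the prefix-closed language $E=C\setminus t'dt''T^*$. The supervisor $P(L)\cup(P(N)\cap xd\Sigma_o^*)$ enforces $R^{-1}(E)$. Indeed, a violating string would have a prefix $s'ds''$ with $s's''\in L$, $R(s's'')=t$, and $P(s')=x$, which we have excluded. By~\eqref{eq:exact}, $\Sup(R(N),E)$ contains $R(x)d$. Since $t''$ is uncontrollable, its closed loop contains $t'dt''\notin E$, a contradiction.
\end{proof}

ROC alone gives neither property. For the fully observed template language $\overline{\{aab\}}$ without shared events, ROC is trivial. However, $s=a_1a_2$ and $t=aab$ violate $T_o$-consistency in $L_2$.

\section{Two Agents Suffice}\label{sec:two}

\subsection{An Exchange Lemma}
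The compositionality result of~\cite[Sec.~VI]{M26} requires that $R$ merge no events across components. The following lemma permits such merging, and it does not require the components to be isomorphic. An event is \emph{private} if it belongs to exactly one component alphabet.

\begin{lemma}\label{lem:exchange}
Let $L=\|_{i=1}^n M_i$ for plants $M_i\subseteq\Sigma_i^*$, let $R$ merge only private events, and let $O\subseteq T$. Assume that, whenever $R$ merges an event of $\Sigma_i$ with an event of $\Sigma_j$, where possibly $i=j$, it is $O$-consistent with respect to $M_i\|M_j$. Then $R$ is $O$-consistent with respect to $L$.
\end{lemma}
\begin{proof}
Let $s\in L$ and $t\in R(L)$, and assume that $x=\pi_O(s)$ satisfies $R(x)\le\pi_O(t)$. Among the strings $z\in L$ with $R(z)=t$, choose one for which the longest common prefix $y$ of $\pi_O(z)$ and $x$ is as long as possible. We show that $y=x$.

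Suppose not. Since $R(x)\le R(\pi_O(z))$, there are events $a\ne b$ with $ya\le x$, $yb\le\pi_O(z)$, and $R(a)=R(b)$. Let $a\in\Sigma_i$ and $b\in\Sigma_j$, put $\Gamma=\Sigma_i\cup\Sigma_j$, and choose $s'\le s$ with $\pi_O(s')=ya$. The strings $s'|_\Gamma$ and $z|_\Gamma$ belong to $M_i\|M_j$, and
\[
  \pi_O(s'|_\Gamma)=(y|_\Gamma)\,a\,,\qquad (y|_\Gamma)\,b\le\pi_O(z|_\Gamma)\,.
\]
Since $R(a)=R(b)$, the hypothesis applies to $s'|_\Gamma$ and $R(z|_\Gamma)$. It gives $w\in M_i\|M_j$ with
\[
  R(w)=R(z|_\Gamma)\qquad\text{and}\qquad (y|_\Gamma)\,a\le\pi_O(w)\,.
\]

Let $z'$ arise from $z$ by overwriting its $\Gamma$-letters, in order, by the letters of $w$. Then $R(z')=t$ and $z'|_\Gamma=w$. If a letter changes, then the old and the new letter are merged events of $\Gamma$, and each is thus private to component $i$ or $j$. Hence $z'|_{\Sigma_k}=z|_{\Sigma_k}$ for $k\notin\{i,j\}$, and $z'\in L$.

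The positions retained by $\pi_O$ are the same in $z$ and $z'$, and so are the positions of the $\Gamma$-letters. Among the first $|y|+1$ letters of $\pi_O(z')$, those outside $\Gamma$ are unchanged, and those in $\Gamma$ spell $(y|_\Gamma)a$. Therefore $ya\le\pi_O(z')$, contrary to the choice of $z$.
\end{proof}

The proof needs the prefix relation of Definition~\ref{def:cons}. Handing one event to another agent changes the states of two agents, and the two must then produce the same template string as before until the end of $t$. ROC gives no such guarantee about the future.

\begin{theorem}\label{thm:main}
For every template, the following are equivalent:
\begin{enumerate}
\item[(i)] $R$ is exact with respect to $L_n$ for every $n\ge1$;
\item[(ii)] $R$ is exact with respect to $L_2$;
\item[(iii)] $R$ is ROC and an observer with respect to $L_2$.
\end{enumerate}
Likewise, $R$ is safety-exact with respect to every $L_n$ if and only if it is safety-exact with respect to $L_2$.
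\end{theorem}
\begin{proof}
Clearly (i) implies (ii), and (ii) implies (iii) by Theorem~\ref{thm:char}. Under (iii), $R$ is $T$-consistent and $T_o$-consistent with respect to $L_2$ by Lemma~\ref{lem:basic}. In $L_n$, it merges only private events of distinct agents, and every $K_i\|K_j$ with $i\ne j$ is a copy of $L_2$. Lemma~\ref{lem:exchange} transfers both properties to $L_n$, and Lemma~\ref{lem:basic} and Theorem~\ref{thm:char} give (i). The last claim follows in the same way from the case $O=T_o$.
\end{proof}

The local companion of ROC in~\cite{LKL22}, called LROC and studied in~\cite{LOC}, requires that $P(s)=P(s')$ and $sb,s'b'\in L$ imply $s'b\in L$ for all merged unobservable events $b,b'$.

\begin{corollary}\label{cor:main}
Consider templates that satisfy Theorem~\ref{thm:main}(iii).
\begin{enumerate}
\item If every event common to two templates is shared in both, then $R$ is exact with respect to the synchronous product of their groups, for all group sizes.
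\item If a template is a DFA with $m$ states, then $R(L_n)$ is generated by a DFA with at most $\binom{n+m-1}{m-1}$ states.
\item If $L_2$ satisfies LROC, then every $L_n$ satisfies both ROC and LROC.
\end{enumerate}
\end{corollary}
\begin{proof}
1) Only private events of two agents of the same group are merged, and the proof of Theorem~\ref{thm:main} applies.

2) By the observer property, the continuations of $R(s)$ in $R(L_n)$ are the images of the continuations of $s$ in $L_n$. They depend only on the number of agents in each state after $s$.

3) ROC follows from Theorems~\ref{thm:char} and~\ref{thm:main}. For LROC, restrict $s$ and $s'$ to the two agents that own $b$ and $b'$. By LROC of $L_2$, the owner of $b$ can execute $b$ after $s'$, and $b$ is private.
\end{proof}

Without the observer property, no fixed number of agents decides ROC.

\begin{example}\label{ex:nocutoff}
Let $m\ge2$, and read upper indices modulo $m$. The template has no shared events. For $k=1,\dots,m$, the observable event $a^{(k)}$ leads from the initial state to a state $p^{(k)}$. From there, the observable events $b^{(k)}$ and $b^{(k+1)}$ lead to the states $r$ and $r'$, respectively. An unobservable event $u$ is self-looped at every state except $r$. We claim that $R$ is ROC with respect to $L_n$ if and only if $n<m$.

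An observation determines the states of all agents. A compatible pair $(t,x)$ is therefore realized unless $x$ takes all agents to $r$ and $t$ ends with $u$. In that case, $t$ has $2n$ observable events, and $a^{(k)}$ occurs as often as $b^{(k)}$ for every $k$. Choose $s\in L_n$ with $R(s)=t$. In $s$, every agent executes two observable events; let $n_k$ agents execute $a^{(k)}b^{(k+1)}$. Counting $b^{(k)}$ gives $n_k=n_{k-1}$ for all $k$. The final $u$ requires an agent in $r'$, so all $n_k$ are positive and $n\ge m$.

Conversely, for $n\ge m$, let $x=a^{(1)}_1\cdots a^{(n)}_n\,b^{(1)}_1\cdots b^{(n)}_n$ and $t=R(x)u$. Shifting the first $m$ events $b^{(k)}$ cyclically among the first $m$ agents shows that $t\in R(L_n)$. The pair $(t,x)$ is compatible and not realized.\hfill$\diamond$
\end{example}

\subsection{Complexity}

\begin{theorem}\label{thm:complete}
Given a template as an NFA, it is \PSPACE-complete to decide whether $R$ is exact with respect to every $L_n$, and the same holds for safety-exactness. Hardness holds without shared events, for two observable events and one unobservable event.
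\end{theorem}
\begin{proof}
For membership, it suffices to test $O$-consistency with respect to $L_2$, which has an NFA $G$ with at most $|Q|^2$ states. We adapt the encoding of~\cite[Sec.~IV]{M26}, regarding $\Sigma$ and $T$ as disjoint. Encode $t\in R(L_2)$ and $x\in\pi_O(L_2)$ with $R(x)\le\pi_O(t)$ by the string obtained from $t$ by replacing its first $|x|$ letters from $O$ by the letters of $x$.

The codes are the strings in $(R^{-1}(O)\cup(T\setminus O))^*T^*$ whose $\Sigma$-letters form a string of $\pi_O(L_2)$ and that become a string of $R(L_2)$ when $R$ is applied to these letters. They are recognized by an NFA with $O(|Q|^4)$ states. The string $s'$ of Definition~\ref{def:cons} exists if and only if the code is accepted by the NFA obtained from $G$ by letting every transition under $a$ also read $R(a)$. Thus $O$-consistency is an inclusion of NFAs of polynomial size, which is in \PSPACE.

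For hardness, we reduce from universality of an NFA $A$ over $\{a,b\}$ with all states final, which is \PSPACE-complete~\cite{KRS09}. We may assume that $a,b\in L(A)$. Let $T=\{a,b,u\}$ with only $u$ unobservable, and let
\[
  K=L(A)\cup L(A)\,u\,T^*.
\]
If $A$ is universal, then $L_2=\Sigma^*$, and $R$ is $O$-consistent for every $O$. Otherwise, choose $w\in L(A)$ and $e\in\{a,b\}$ with $we\notin L(A)$. The pair $(we,w_1e_1)$ is compatible, because $w_1e_2$ and $u_1w_1e_1$ belong to $L_2$. Only $w_1e_1$ could realize it, and $w_1e_1\notin L_2$. Hence ROC fails, and so do both forms of exactness.
\end{proof}

\section{A Structural Condition}\label{sec:struct}
From now on, templates have no shared events, so that $P(L_n)$ is the shuffle of $n$ copies of $P(K)$. A template is \emph{simple} if it is a DFA in which every event labels exactly one transition, as in the usual machine models. A \emph{checkpoint} is a state that is entered by an observable transition and from which an observable transition is reachable.

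\begin{theorem}\label{thm:struct}
For a simple template without shared events, the following are equivalent:
\begin{enumerate}
\item[(i)] $R$ is exact with respect to every $L_n$;
\item[(ii)] $R$ is ROC with respect to every $L_n$;
\item[(iii)] every unobservable transition that enters or leaves a checkpoint is a self-loop.
\end{enumerate}
\end{theorem}
\begin{proof}
In a simple template, $R(s)$ determines the number of agents in each state after $s$, and these numbers determine the template events that can follow. Hence $R$ is an observer. By Theorems~\ref{thm:char} and~\ref{thm:main}, both (i) and (ii) are equivalent to ROC with respect to $L_2$. Let $q_0$ be the initial state.

Assume (iii), and let $(t,x)$ be compatible for $L_2$. Choose $s\in L_2$ with $R(s)=t$ such that the common prefix $y$ of $P(s)$ and $x$ is as long as possible, and suppose that $y\ne x$. By symmetry, $ya_1\le x$ and $s=s'a_2s''$ with $P(s')=y$. If $y=\varepsilon$, interchanging the two agents throughout $s$ gives a longer common prefix. Let thus $y\ne\varepsilon$, and let $p$ be the source of $a$.

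Consider an agent that has an event in $y$, and let $q$ be the target of its last one. The observation of either agent in $y$ can be continued by $a$, so an unobservable path leads from $q$ to $p$. Hence $q$ is a checkpoint. By (iii), $q=p$, and the agent is in $p$ after $s'$. In particular, $p$ is a checkpoint. If agent~1 has no event in $y$, then an unobservable path leads from $q_0$ to $p$; by (iii), $q_0=p$, and agent~1 has not left it. Agent~2 is in $p$ after $s'$ because it executes $a$. Both agents are therefore in $p$ after $s'$, and interchanging them in $a_2s''$ gives a longer common prefix. Hence $y=x$, and the pair is realized.

Conversely, suppose first that an unobservable transition other than a self-loop leaves a checkpoint $p$. Then there are an unobservable path $h$ from $p$ to a state $r\ne p$ and an observable event $a$ with source $p$ or $r$. Indeed, if $p$ is the source of an observable event, take that unobservable transition for $h$; otherwise, take an unobservable path to such a source. Choose $we\in K$ with $e$ observable and entering $p$, and put
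\[
  s=w_1w_2\,e_1h_1e_2\,.
\]
After $s$, the agents are in $r$ and $p$. Both $(R(s)a,P(s)a_1)$ and $(R(s)a,P(s)a_2)$ are compatible. In a realization of either pair, the last but one event is $e_2$. After it, agent~2 is in $p$, and hence agent~1 is in $r$. Only one of them can execute $a$, so one of the pairs is not realized.

Suppose now that no such transition leaves a checkpoint, but that one enters a checkpoint $p$. A path from $q_0$ ending with this transition is unobservable, since otherwise it would unobservably leave the target of its last observable event, which is a checkpoint. For the same reason $q_0$ is not a checkpoint, and so $q_0\ne p$. As $p$ cannot be left unobservably, it is the source of an observable event $a$, and $a\in P(K)$. With $we$ chosen as above, the pair $(wea,\,P(w_1e_1)a_2)$ is compatible. Before the last event of a realization, agent~1 is in $p$, and hence agent~2 is in $q_0$, where $a$ is undefined.
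\end{proof}

Condition (iii) can be tested in linear time by a backward search from the observable transitions. It permits unobservable changes of state only in a start-up phase and in a final phase.

\begin{corollary}\label{cor:cyclic}
A strongly connected simple template with an observable event and without shared events satisfies the conditions of Theorem~\ref{thm:struct} if and only if all its unobservable transitions are self-loops.
\end{corollary}
\begin{proof}
Every target of an observable transition is a checkpoint, and every state is unobservably reachable from such a target. Under (iii), every state is thus a checkpoint. The converse is trivial.
\end{proof}

\section{Linear Constraints}\label{sec:linear}
By Corollary~\ref{cor:cyclic}, a machine with an unobservable breakdown is not exact. We therefore turn to the specifications for which such machines are typically controlled, namely buffer bounds and mutual exclusion. Fix $T_c$ and a weight $c\colon T\to\mathbb Z$, extended additively to strings and, through $R$, to the plant. Throughout this section, we assume that \emph{no cycle of uncontrollable events in the template has positive weight}.

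The rest of the system is represented by two controllable events $d^+$ and $d^-$ of weights $1$ and $-1$. Put $\Delta=\{d^+,d^-\}$, $N_n=L_n\|\Delta^*$, and
\[
  E_b=\{t\in(T\cup\Delta)^* : c(t')\le b\text{ for all }t'\le t\}\,.
\]
We call $R$ \emph{$c$-exact for $n$ agents} if~\eqref{eq:exact} holds for $N_n$ and $E_b$, for every $b\in\mathbb Z$.

\subsection{Supervision by One Counter}
For a plant $N$ with the set $U$ of uncontrollable observable events, and for $x\in P(N)$, let
\[
  W_N(x)=\max\{c(s) : s\in N,\ P(s)\in xU^*\}\,.
\]
Write $v=W_K$ for the function of a single agent. It is finite by the assumption on cycles.

\begin{lemma}\label{lem:worst}
For $N=N_n$ and for $N=R(N_n)$, the largest supervisor that keeps the weight at most $b$ consists of all $x\in P(N)$ with $W_N(x')\le b$ for every $x'\le x$. Moreover,
\begin{align*}
  W_{N_n}(x)&=c(x|_\Delta)+\textstyle\sum_{i=1}^n v\bigl(R(x|_{\Sigma_i})\bigr),\\
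  W_{R(N_n)}(o)&=\max\{W_{N_n}(x) : x\in P(N_n),\ R(x)=o\}.
\end{align*}
\end{lemma}
\begin{proof}
If a supervisor contains $x'$, its closed loop contains all strings in the definition of $W_N(x')$, so the condition is necessary. The set described is a supervisor, since $W_N(xa)\le W_N(x)$ for $a\in U$. It respects the bound, since $c(s)\le W_N(P(s))$.

In the first formula, ``$\le$'' follows by restricting a string to the agents. For ``$\ge$'', choose a maximizing string for every agent and cut it after the last of its events recorded in $x$, or at the beginning if there is none. Interleave the first parts and the $\Delta$-events according to $x$, and append the second parts. The second formula holds because the strings counted in $W_{R(N_n)}(o)$ are the images of those counted in $W_{N_n}(x)$ for some $x$ with $R(x)=o$.
\end{proof}

\begin{theorem}\label{thm:linear}
For a template without shared events and without uncontrollable cycles of positive weight, the following are equivalent:
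\begin{enumerate}
\item[(i)] $R$ is $c$-exact for every number of agents;
\item[(ii)] $R$ is $c$-exact for some number $n\ge2$ of agents;
\item[(iii)] there is $g\colon T_o\to\mathbb Z$ with $v(xa)=v(x)+g(a)$ for all $a\in T_o$ and $xa\in P(K)$.
\end{enumerate}
In this case, put $g=c$ on $\Delta$. For $b\ge n\,v(\varepsilon)$, the monolithic supervisor is implemented by one counter. It starts at $b-n\,v(\varepsilon)$, subtracts $g(a)$ at every observed template event $a$, and enables a controllable event $a$ if and only if its value is at least $g(a)$.
\end{theorem}
\begin{proof}
Under (iii), $W_{N_n}(x)=n\,v(\varepsilon)+g(R(x))$ depends only on $R(x)$. Lemma~\ref{lem:worst} gives (i) and the description of the supervisor. Clearly (i) implies (ii).

If (iii) fails, there are $xa,ya\in P(K)$ with
\[
  v(xa)+v(y)<v(x)+v(ya)\,.
\]
Let $n\ge2$ and $b=n\,v(\varepsilon)$, and consider
\[
  z=(d^-)^k\,x_1y_2a_1\,(d^+)^\ell,\qquad z'=(d^-)^k\,x_1y_2a_2\,(d^+)^\ell.
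\]
Choose $k$ so large that $W_{N_n}\le b$ on all prefixes of $(d^-)^kx_1y_2a_1$, and then $\ell\ge0$ so that $W_{N_n}(z)=b$. The monolithic supervisor contains $z$. Since $W_{N_n}(z')>b$ and $R(z')=R(z)$, the template-level supervisor does not contain $R(z)$. Hence (ii) fails.
\end{proof}

Thus, if the template-level supervisor is optimal for all bounds, it is a monitor in the sense of~\cite{GDS92}, and the number of agents enters only through its initial value. The counter also serves several groups satisfying (iii), because their values $W$ add up. Several constraints are enforced by intersecting the supervisors.

\begin{example}\label{ex:factory}
A machine of the small factory~\cite{LKL22} starts ($\alpha$) and then either finishes ($\beta$), or breaks down ($\lambda$) and is repaired ($\rho$). The events $\alpha$ and $\rho$ are controllable, and only $\lambda$ is unobservable. The factory violates ROC~\cite{M26}. For any weight $c$, put $m=\max\{0,c(\beta),c(\lambda)\}$. The observation determines every completed cycle, and an unfinished cycle contributes $c(\alpha)+m$ to $v$. Hence (iii) holds with
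\begin{gather*}
  g(\alpha)=c(\alpha)+m,\qquad g(\beta)=c(\beta)-m,\\
  g(\rho)=c(\lambda)+c(\rho)-m.
\end{gather*}
The relabeling is $c$-exact for every $c$ and every number of machines, even if the constraint counts breakdowns.\hfill$\diamond$
\end{example}

A \emph{max-plus automaton} is an NFA with all states final and with integer weights on the transitions. The value of a string of its language is the largest weight of a run on it. We construct such an automaton $\mathcal V$ for the function $v-v(\varepsilon)$ on $P(K)$.

For $q\in Q$, let $\varphi(q)$ be the largest weight of an uncontrollable path from $q$. The states of $\mathcal V$ are those of $H$ and a fresh initial state $\iota$. We put $\varphi(\iota)=v(\varepsilon)$, and paths from $\iota$ are understood as paths from the initial states of $H$. For $a\in T_o$, there is a transition $(p,a,q)$ if $H$ has a path $ha$ from $p$ to $q$ with $h$ unobservable. Its weight is the maximum of $c(ha)$ over these paths, plus $\varphi(q)-\varphi(p)$. Unreachable states are removed. The terms $\varphi$ telescope along a run, so the value of $x$ is $v(x)-v(\varepsilon)$. All maxima are longest paths in graphs without positive cycles, and $\mathcal V$ is computable in polynomial time.

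\begin{proposition}\label{prop:linear}
Deciding the conditions of Theorem~\ref{thm:linear} is \PSPACE-complete, for both NFA and DFA templates.
\end{proposition}
\begin{proof}
For every event $a$ occurring in $P(K)$, the only candidate for $g(a)$ is obtained from a shortest string $xa\in P(K)$. Subtract $g(a)$ from all $a$-transitions of $\mathcal V$. Then (iii) says that every string of $P(K)$ has value $0$. We test this by the known method of tight transitions; cf.~\cite{LM06}. First check, in polynomial time, that no run has positive weight. Let $\ell(q)\le0$ be the largest weight of a run to $q$. A run has weight $0$ if and only if it ends in a state with $\ell=0$ and each of its transitions $(p,a,q)$ has weight $\ell(q)-\ell(p)$. What remains is an inclusion of two NFAs.

For hardness, let $A$ be an NFA over $\{a,b\}$ with all states final, and let $a$ and $b$ be controllable of weight $0$. Precede every transition of $A$ by its own unobservable event of weight $0$, which makes the transitions deterministic. From a fresh initial state, lead to every initial state of $A$ by its own unobservable event of weight $1$, and to a state looping under $a$ and $b$ by an unobservable event of weight $0$. Then $v(x)=1$ for $x\in L(A)$, and $v(x)=0$ for all other $x\in\{a,b\}^*$. Since $v$ is bounded, (iii) forces $g=0$. Since $v(\varepsilon)=1$, it holds if and only if $A$ is universal.
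\end{proof}

\subsection{Replacing Identities by Reports}
If the test fails, the agents may still tell the supervisor what it needs without naming themselves. A \emph{reporter} is a finite Mealy machine that reads the observation of one agent and attaches a tag $\tau$ to each of its observable events $a$. The \emph{reported template} is the product of $H$ and the reporter, in which $(a,\tau)$ inherits the weight and the controllability of $a$. The tags are functions of the local observations, and so they do not change the monolithic closed loop.

We use the theorem of Almagor, Arbel, and Sheinvald~\cite{AAS25}: it is decidable whether a min-plus automaton with integer weights and all states final is \emph{determinizable}, that is, equivalent to a deterministic one. Negating the weights gives the same for max-plus automata.

\begin{theorem}\label{thm:report}
Under the hypotheses of Theorem~\ref{thm:linear}, some reporter makes the relabeling $c$-exact for every number of agents if and only if $\mathcal V$ is determinizable. The existence of such a reporter is therefore decidable. Conversely, determinizability of max-plus automata reduces to this problem.
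\end{theorem}
\begin{proof}
Tagging is a prefix-preserving bijection between the observations of the two templates. It preserves $v$ and creates no uncontrollable cycle of positive weight. By Theorem~\ref{thm:linear}, a reporter has the required property if and only if $v(xa)-v(x)$ is a function $g(a,\tau)$ of the last tagged event. In that case, give the transitions of the reporter the weights $g(a,\tau)$ and take the product with a DFA for $P(K)$. The result is deterministic and equivalent to $\mathcal V$. Conversely, a deterministic equivalent of $\mathcal V$ is a suitable reporter, with its weights as tags.

Now let $\mathcal B$ be a max-plus automaton. Adding a constant to all weights does not affect determinizability, so let the weights be nonnegative. Replace every transition under $a$ of weight $k$ by a controllable event $a$ of weight $0$, followed by an unobservable event of weight $k$. The resulting template has no uncontrollable cycle, and $v$ is the function computed by $\mathcal B$.
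\end{proof}

If the weight of a string is determined by the state it reaches, as in mutual exclusion, then $v(x)$ is determined by the set of states consistent with $x$. The subset construction then always provides a reporter.

\section{Stochastic Agents}\label{sec:weighted}
Let the initial states and the transitions of the template carry positive rational weights. Let $\mu(w)$ be the sum, over the runs on $w$, of the products of the weights. Then $\mu(w)>0$ if and only if $w\in K$. Put
\[
  J_n(t,x)=\sum_{s:\ R(s)=t,\ P(s)=x}\ \prod_{i=1}^n\mu\bigl(R(s|_{\Sigma_i})\bigr).
\]

\begin{definition}
The relabeling is \emph{weighted ROC for $n$ agents} if, for every $o\in T_o^*$, the matrix of the values $J_n(t,x)$ with $P(t)=o=R(x)$ has rank at most one.
\end{definition}

Suppose that the weights are probabilities, that a uniformly chosen agent moves in every step, and that the run stops after an independent, geometrically distributed number of steps. The probability of $(t,x)$ is then $J_n(t,x)$ times a positive factor depending only on $|t|$. Weighted ROC says that $t$ and $x$ are conditionally independent given $o$: the identities carry no further information about the template string.

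An entry of a rank-one matrix is nonzero whenever its row and its column are nonzero. Hence weighted ROC implies ROC. In contrast to Example~\ref{ex:nocutoff}, two agents decide it, because weights can be cancelled.

\begin{theorem}\label{thm:weighted}
For a weighted template without shared events, $R$ is weighted ROC for every number of agents if and only if it is weighted ROC for two agents. This is decidable in polynomial time, also for nondeterministic templates.
\end{theorem}
\begin{proof}
Assume weighted ROC for two agents, and fix $o=o(1)\cdots o(m)\in T_o^*$. Let $\mathcal A$ be the set of rational-valued functions on the tuples $h=(h(0),\dots,h(m))$ of unobservable template strings. Define $(ff')(h)=\sum f(h')f'(h'')$, where the sum ranges over all colorings of the letters of $h$ with two colors, and $h'$ and $h''$ are the tuples formed by the two color classes.

This makes $\mathcal A$ a commutative ring, and it has no zero divisors. Indeed, its finitely supported elements form a tensor power of the shuffle algebra over $\mathbb Q$. The shuffle algebra is a polynomial ring~\cite{Rad79}, and hence so is the tensor power. The product is graded by total length, so the lowest nonzero homogeneous parts of two nonzero elements have a nonzero product. We write $f\sim f'$ if two elements of the field of fractions differ by a nonzero rational factor.

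For $A\subseteq\{1,\dots,m\}$, let $h[A]$ arise from $h(0)o(1)h(1)\cdots o(m)h(m)$ by deleting the letters $o(k)$ with $k\notin A$, and put $f_A(h)=\mu(h[A])$. Then $f_A\ne0$ if and only if the letters of $o$ at the positions in $A$ form a string of $P(K)$. Let $A_1,\dots,A_n$ be disjoint, and let $x$ be the observation that attributes the positions in $A_i$ to agent $i$. Coloring the unobservable letters by their owners gives
\begin{equation}\label{eq:column}
  (f_{A_1}\cdots f_{A_n})(h)=J_n\bigl(h[A_1\cup\dots\cup A_n],\,x\bigr).
\end{equation}

We claim that, for $A,B\subseteq\{1,\dots,k-1\}$ with $f_{A\cup\{k\}}\ne0$ and $f_{B\cup\{k\}}\ne0$,
\begin{equation}\label{eq:ratio}
  f_{A\cup\{k\}}\,f_B\sim f_A\,f_{B\cup\{k\}}\,.
\end{equation}
Both sides are nonzero, since $P(K)$ is prefix-closed. If $A$ and $B$ are disjoint, then by~\eqref{eq:column} the two sides are read from the same rows of two nonzero columns of one matrix for two agents. These columns are proportional. In general, apply the disjoint case to the doubled string $o(1)o(1)\cdots o(m)o(m)$, with $A$ and $k$ placed on the first copies and $B$ on the second copies. Then restrict to the tuples that are empty between the two copies of every letter. The restriction is a homomorphism of $\mathbb Q$-algebras and maps each of the four functions to its counterpart for $o$. This proves~\eqref{eq:ratio}.

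Now let $x\in P(L_n)$ with $R(x)=o$, and let $A_1,\dots,A_n$ be the positions of the agents in $x$. Let $B_k$ be the set of positions before $k$ that belong to the same agent as $k$. By telescoping,
\[
  f_{A_1}\cdots f_{A_n}=f_\emptyset^{\,n}\prod_{k=1}^m\frac{f_{B_k\cup\{k\}}}{f_{B_k}}\,.
\]
By~\eqref{eq:ratio}, the $k$-th fraction is independent of $x$ up to $\sim$. By~\eqref{eq:column}, the left-hand side is the column of $x$. All nonzero columns are thus proportional, which is weighted ROC for $n$ agents.

For two agents, we have to test that
\[
  J_2(t,x)\,J_2(t',x')=J_2(t,x')\,J_2(t',x)
\]
whenever $P(t)=P(t')=R(x)=R(x')$. Describe such quadruples by strings over the following letters. For unobservable $u$, the letter $(u,1)$ appends $u$ to $t$, and $(u,2)$ appends it to $t'$. For observable $a$ and $i,j\in\{1,2\}$, the letter $(a,i,j)$ appends $a$ to $t$ and $t'$, $a_i$ to $x$, and $a_j$ to $x'$. Every string describes such a quadruple, and every quadruple is described.

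Let $M_a$ be the weight matrix of the event $a$. Each of the four factors is computed by a weighted automaton with $|Q|^2$ states. An unobservable letter $u$ of its template string acts by $M_u\otimes I+I\otimes M_u$, and one of the other template string acts by the identity. An observable letter acts by $M_a\otimes I$ or $I\otimes M_a$, according to its owner. Each side of the equation is then computed by a weighted automaton with $|Q|^4$ states, and equivalence of weighted automata over $\mathbb Q$ is decidable in polynomial time~\cite{Sch61,Tze92}.
\end{proof}

With all weights equal to one, Theorem~\ref{thm:weighted} gives a polynomial-time sufficient test for ROC of all group sizes, applicable to every template without shared events.

\section{Conclusion}\label{sec:concl}
When controllable events are observable, two agents decide whether template-level control is nonblocking and maximally permissive in every environment, for every specification, and for every group size. The reason is that exactness constrains the future of a run as well as its past. Any event can then be handed from one agent to another by rearranging these two agents only. ROC constrains the past alone, and no fixed number of agents decides it. For linear constraints and for stochastic agents, cancellation takes the place of the exchange.

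Two limits should be noted. First, exactness concerns the supervisor computed for the relabeled plant, which depends on the number of agents. Replacing this plant by a fixed number of agents, as in~\cite{LCL19,LKL22}, is a separate step, and we obtain one supervisor for all group sizes only for linear constraints. Second, the lower bound of Theorem~\ref{thm:complete} uses nondeterminism. For deterministic templates, exactness is in \PSPACE, and it is decidable in linear time for simple templates without shared events; its precise complexity remains open.

\begin{thebibliography}{99}
\bibitem{JGXW20} T.~Jiao, Y.~Gan, G.~Xiao, and W.~M. Wonham, ``Exploiting symmetry of discrete-event systems by relabeling and reconfiguration,'' \emph{IEEE Trans. Syst., Man, Cybern., Syst.}, vol.~50, no.~6, 2020.
\bibitem{LCL19} Y.~Liu, K.~Cai, and Z.~Li, ``On scalable supervisory control of multi-agent discrete-event systems,'' \emph{Automatica}, vol.~108, art.~108460, 2019.
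\bibitem{LKL22} Y.~Liu, J.~Komenda, and Z.~Li, ``Supervisory control of multi-agent discrete-event systems with partial observation,'' \emph{IEEE Control Syst. Lett.}, vol.~6, pp.~1867--1872, 2022; arXiv:2103.10877.
\bibitem{M26} T.~Masopust, ``Deciding relabeling observation consistency in multi-agent discrete-event systems,'' arXiv:2608.18866, 2026.
\bibitem{WW96} K.~C. Wong and W.~M. Wonham, ``Hierarchical control of discrete-event systems,'' \emph{Discrete Event Dyn. Syst.}, vol.~6, no.~3, pp.~241--273, 1996.
\bibitem{KM23} J.~Komenda and T.~Masopust, ``Hierarchical supervisory control under partial observation: Normality,'' \emph{IEEE Trans. Autom. Control}, vol.~68, no.~12, 2023.
\bibitem{MOC} S.~Miao, J.~Komenda, T.~Masopust, and Y.~Ji, ``Supervisory control under partial observation: Where observation consistency becomes decidable,'' arXiv:2609.27899, 2026.
\bibitem{MSR06} R.~Malik, D.~Streader, and S.~Reeves, ``Conflicts and fair testing,'' \emph{Int. J. Found. Comput. Sci.}, vol.~17, no.~4, 2006.
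\bibitem{EK00} E.~A. Emerson and V.~Kahlon, ``Reducing model checking of the many to the few,'' in \emph{Proc. CADE}, 2000.
\bibitem{DS98} P.~Diaconis and B.~Sturmfels, ``Algebraic algorithms for sampling from conditional distributions,'' \emph{Ann. Statist.}, vol.~26, no.~1, 1998.
\bibitem{GDS92} A.~Giua, F.~DiCesare, and M.~Silva, ``Generalized mutual exclusion constraints on nets with uncontrollable transitions,'' in \emph{Proc. IEEE Int. Conf. Syst., Man, Cybern.}, 1992.
\bibitem{LW94} Y.~Li and W.~M. Wonham, ``Control of vector discrete-event systems II: Controller synthesis,'' \emph{IEEE Trans. Autom. Control}, vol.~39, no.~3, 1994.
\bibitem{CL08} C.~G. Cassandras and S.~Lafortune, \emph{Introduction to Discrete Event Systems}, 2nd~ed. Springer, 2008.
\bibitem{LOC} T.~Masopust, ``Complexity of local observation consistency in discrete-event systems,'' arXiv:2608.10111, 2026.
\bibitem{KRS09} J.-Y. Kao, N.~Rampersad, and J.~Shallit, ``On NFAs where all states are final, initial, or both,'' \emph{Theoret. Comput. Sci.}, vol.~410, pp.~5010--5021, 2009.
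\bibitem{LM06} S.~Lombardy and J.~Mairesse, ``Series which are both max-plus and min-plus rational are unambiguous,'' \emph{RAIRO Theor. Inform. Appl.}, vol.~40, no.~1, 2006.
\bibitem{AAS25} S.~Almagor, G.~Arbel, and S.~Sheinvald, ``Determinization of min-plus weighted automata is decidable,'' arXiv:2503.23826, 2025.
\bibitem{Rad79} D.~E. Radford, ``A natural ring basis for the shuffle algebra and an application to group schemes,'' \emph{J. Algebra}, vol.~58, no.~2, 1979.
\bibitem{Sch61} M.~P. Sch\"utzenberger, ``On the definition of a family of automata,'' \emph{Inform. Control}, vol.~4, 1961.
\bibitem{Tze92} W.-G. Tzeng, ``A polynomial-time algorithm for the equivalence of probabilistic automata,'' \emph{SIAM J. Comput.}, vol.~21, no.~2, 1992.
\end{thebibliography}

\end{document}
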